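# Fully Adaptive Composition Cannot Simulate the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy filters let an analyst assemble an algorithm from differentially private steps whose parameters are chosen along the way. Whitehouse, Ramdas, Rogers and Wu (2023) showed that pure steps with $\sum_t\epsilon_t^2\le V$ have the same concentrated privacy guarantee as Gaussian noise of variance $1/V$, and later work has sharpened this accounting. We exhibit a gap in accuracy that no accounting can close. For every $V$ that is polynomially small in $d$, we construct a $d$-dimensional query of $\ell_2$-sensitivity one, under the usual neighboring relation. The Gaussian mechanism answers it with squared error $d/V$, while every fully adaptive composition of pure steps has squared error $\Omega(d^2/V)$. For approximate steps with $\sum_t\delta_t\le\delta\le V^2$, the optimal squared error is $\Theta(d\min\{d,\log(1/\delta)\}/V)$. Consequently, simulating a $\rho$-zCDP Gaussian mechanism by pure steps can require $V=\Omega(\rho^{7/8})$. Moreover, under every valid filter, composing pure steps on our query gains only a constant factor over running a single one.

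## 1 Introduction

An algorithm $A$ is $(\epsilon,\delta)$-*differentially private*, or $(\epsilon,\delta)$-DP, if
$$\mathbb P(A(w)\in G)\le e^\epsilon\,\mathbb P(A(w')\in G)+\delta$$
for all events $G$ and neighboring datasets $w,w'$ (Dwork et al., 2006). It is *pure* if $\delta=0$. Most private algorithms are built by composing simpler ones. In *fully adaptive* composition, the $t$th algorithm and its parameters $(\epsilon_t,\delta_t)$ may both depend on earlier outputs, and a *privacy filter* decides when to stop.

Whitehouse et al. (2023) proved that such an interaction is $(\epsilon,\delta'+\delta'')$-DP if it maintains
$$\sqrt{2\log(1/\delta')\sum_t\epsilon_t^2}+\frac12\sum_t\epsilon_t^2\le\epsilon,\qquad \sum_t\delta_t\le\delta''.\tag{1}$$
They call $\sum_t\epsilon_t^2$ the *intrinsic time*. Their proof passes through zero-concentrated differential privacy (zCDP): pure steps with intrinsic time at most $V$ are together $V/2$-zCDP. This is also the guarantee for adding $N(0,I/V)$ noise to a query of $\ell_2$-sensitivity one.

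Efforts to improve (1) have asked which further parameter sequences a filter can admit. We ask what the admitted algorithms can compute. One might expect pure steps with intrinsic time $V$ to match the accuracy of the Gaussian mechanism as well as its privacy. They do so, up to a constant, for every query that is a sum over records (Proposition 1). If this held in general, a sharp enough filter for pure steps would be as useful as a filter for zCDP.

We show that it fails, and we determine the size of the failure in the high-privacy regime. The lower bound allows arbitrary steps, infinitely many rounds and adaptively chosen parameters.

### 1.1 Related Work

**Privacy Filters:** Advanced and optimal composition with fixed parameters are due to Dwork et al. (2010) and Kairouz et al. (2015). Rogers et al. (2016) introduced filters, and Feldman and Zrnic (2021) gave one for Rényi DP. Regehr et al. (2026) and Tran et al. (2026) showed that exact accounting along the realized path is not a valid filter in general. Regehr et al. also gave a filter that asymptotically admits as many pure steps as non-adaptive accounting does. Our bound for pure steps holds however the accounting is done.

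**The Power of Composition:** Abadi et al. (2016) and Bun and Steinke (2016) observed that describing Gaussian steps by $(\epsilon_t,\delta_t)$ wastes a logarithmic factor. That observation compares two analyses of one algorithm. We show that on some queries every algorithm passing (1) pays this factor. Steinke (2025) asked whether scalar Gaussian queries can match the exponential mechanism for selection, and Leeman and Manurangsi (2025) showed that they nearly can. Our result implies that they cannot match the vector Gaussian mechanism.

**Lower Bounds:** Packing arguments give error $\Omega(d/\epsilon)$ for a single pure algorithm (Hardt and Talwar, 2010). Fingerprinting (Bun et al., 2014) and the packing bounds of Bun and Steinke (2016) apply to compositions. However, they use only the final privacy guarantee, which the Gaussian mechanism shares. We know of no earlier lower bound separating that mechanism from arbitrary compositions of pure steps.

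**Techniques:** Lemma 3 bounds the parameter $\lambda_\infty$ of Bobkov et al. (2000). Gaussian space is a known source of gaps between vertex expansion and its vector relaxation (Louis et al., 2013). Our use of a quotient of a product group follows Khot and Naor (2006), and our encoding uses the designs of Nisan and Wigderson (1994). Theorem 2 bounds the trace of Fisher information, as Barnes et al. (2020) do for local privacy, and converts it to mutual information as in Aras et al. (2019).

### 1.2 Summary of Contributions

**A Tight Lower Bound:** Our main result is Theorem 1 of Section 3.

> **Informal Theorem 1.** Let $K=\min\{d,\log(1/\delta)\}$, $V\lesssim K^{-7}$ and $\delta\le V^2$. There is a $d$-dimensional query of $\ell_2$-sensitivity one on which the best fully adaptive composition with $\sum_t\epsilon_t^2\le V$ and $\sum_t\delta_t\le\delta$ has error $\Theta(\sqrt{dK/V})$. A single step attains this error. The $V/2$-zCDP Gaussian mechanism has error $\sqrt{d/V}$.

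**Limits on Filters:** Corollary 1 separates zCDP polynomially from compositions of pure steps. Corollary 2 shows that no improvement of (1) makes composing pure steps useful on our query.

Theorem 1 needs a small budget, and its records have up to $e^{O(K)}$ bits. Section 4 proves the bound for pure steps at every $V\le1$ under a Euclidean neighboring relation.

The idea behind the proof is that each output of a pure step acts on the posterior through one real-valued Lipschitz function, its log-likelihood. We use a space on which real-valued Lipschitz functions have variance $O(1)$, while a vector-valued one has variance $\Omega(K)$. We then encode this space in ordinary datasets, in a way that adaptivity cannot exploit.

## 2 Background on Differential Privacy

Unless stated otherwise, datasets lie in $\mathbb X^n$ and are neighbors if they differ in one record. We write $|\cdot|$ for the Euclidean norm and identify $\mathbb C^k$ with $\mathbb R^{2k}$. A query $f$ has *sensitivity one* if $|f(w)-f(w')|\le1$ for all neighbors. The letters $c,C$ denote positive absolute constants, which we do not optimize. Output spaces are standard Borel.

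**Definition 1 (Interaction).** An interaction produces outputs $Y=(Y_1,Y_2,\dots)$. For every history $y_{<t}$, the algorithm producing $Y_t$ is $(\epsilon_t(y_{<t}),\delta_t(y_{<t}))$-DP. The interaction has *budget* $(V,\delta)$ if $\sum_t\epsilon_t^2\le V$ and $\sum_t\delta_t\le\delta$ along every history. An *estimator* with this budget is a measurable function of $Y$.

Steps with parameters $(0,0)$ model both the analyst's random choices and stopping.

**Definition 2 (Privacy Filter).** An $(\epsilon,\delta)$-filter is a set of finite parameter sequences, closed under prefixes, such that every interaction whose parameters stay in the set is $(\epsilon,\delta)$-DP.

An algorithm is $\rho$-zCDP if the Rényi divergences between its output laws on neighbors satisfy $D_\lambda\le\lambda\rho$ for all $\lambda\ge1$. Adding $N(0,I/(2\rho))$ to a query of sensitivity one is $\rho$-zCDP. The next lemma is Theorem 1 of Whitehouse et al. (2023), combined with the conversion from DP in Bun and Steinke (2016).

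**Lemma 1.** *Consider an interaction with budget $(V,\delta)$, where $\delta<1$. The laws of $Y_{\le t}$ on two neighbors can be written as $P=(1-\delta)P'+\delta P''$ and $Q=(1-\delta)Q'+\delta Q''$, with $D_\lambda(P'\|Q')\le\lambda V/2$ for all $\lambda\ge1$.*

The squared Hellinger distance $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ is jointly convex. It satisfies $H^2\le\min\{2,\mathrm{KL}\}$ and $\|P-Q\|_1^2\le4H^2$. Lemma 1 therefore gives
$$H^2(P,Q)\le V/2+2\delta.\tag{2}$$

We also use group privacy. Let $p,p'$ be the output densities of an $(\epsilon,\delta)$-DP algorithm on datasets differing in at most $j\le1/\epsilon$ records. Then
$$\int(p-e^{j\epsilon}p')_+\le3j\delta.\tag{3}$$

## 3 Lower Bounds for Privacy Filters

We first state the main theorem and derive its consequences. We use the convention $\log(1/0)=\infty$.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $d\ge2$, $0\le\delta\le\min\{V^2,e^{-6}\}$ and $K=\min\{d,\log(1/\delta)\}$. Suppose $0<V\le cK^{-7}$ and $n\ge d/(KV)$. Then there are a finite set $\mathbb X$, a query $f:\mathbb X^n\to\mathbb R^d$ of sensitivity one, and a distribution of datasets $w$ such that every estimator $\hat f$ with budget $(V,\delta)$ satisfies*
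$$\mathbb P\left(|\hat f-f(w)|>c\sqrt{dK/V}\right)\ge\frac1{16}.$$
*Conversely, every query of sensitivity one has a one-step estimator with budget $(V,\delta)$ and mean squared error at most $3dK/V$.*

**Corollary 1 (No Simulation).** *For every small enough $\rho$, there is a $\rho$-zCDP Gaussian mechanism on $O(\rho^{-7/8})$ records with the following property. Any estimator with budget $(V,0)$ that is within total variation $1/32$ of it on every dataset has $V=\Omega(\rho^{7/8})$.*

*Proof.* Apply Theorem 1 with $\delta=0$, $d=\lceil(32/(c\rho))^{1/8}\rceil$, budget $V_0=cd^{-7}$ and $n=\lceil1/V_0\rceil$. By Markov's inequality, the error of the Gaussian mechanism exceeds $\sqrt{32d/\rho}$ with probability at most $1/64$. This threshold is at most $cd/\sqrt{V_0}$. An estimator with budget $(V_0,0)$ therefore exceeds it with probability at least $1/16>1/64+1/32$. ∎

The lower bound for pure steps also covers Steinke's model of a bounded number of adaptive scalar Gaussian queries with total zCDP cost $\rho$. Replace a query of cost $\rho_t$ by the average of $T$ Laplace answers, each with $\epsilon^2=4\rho_t/T$. The result has budget $(4\rho,0)$. By the local central limit theorem, its law converges in total variation to the original as $T\to\infty$.

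To reach arbitrary filters, we use the fact that all of them bound intrinsic time. The proof, in Appendix B, needs validity only against non-adaptive analysts.

**Lemma 2.** *If $\epsilon\le1/4$ and $\delta\le\epsilon/10$, every sequence admitted by an $(\epsilon,\delta)$-filter has $\sum_t\epsilon_t^2\le16\epsilon^2$.*

**Corollary 2 (Limits of Filters).** *For a small enough constant $c'$, each statement below holds for some $d$-dimensional query of sensitivity one, where $d\ge2$.*

1. *Let $\epsilon\le c'd^{-7/2}$ and $\delta\le\epsilon/10$. Under any $(\epsilon,\delta)$-filter, every composition of pure steps has error $\Omega(d/\epsilon)$ with probability at least $1/16$.*
2. *Let $0<\delta\le\min\{\epsilon^5,e^{-6}\}$, $d\ge\log(1/\delta)$ and $\epsilon\le c'\log^{-3}(1/\delta)$. Under the filter (1) with $\delta'+\delta''=\delta$, every composition of pure or approximate steps has error $\Omega(\sqrt d\log(1/\delta)/\epsilon)$ with probability at least $1/16$.*

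*Proof.* Apply Theorem 1 with budget $(16\epsilon^2,0)$ in the first case and $(\epsilon^2/(2\log(1/\delta)),\delta)$ in the second. ∎

A single $(\epsilon,0)$-DP step has error $O(d/\epsilon)$, so composition gains only a constant in the first case. In both cases, the $(\epsilon,\delta)$-DP Gaussian mechanism has error $O(\sqrt{d\log(1/\delta)}/\epsilon)$.

### 3.1 The Hard Query

Fix an integer $q\ge1$, and put $k=q^2$ and $\omega=e^{i\pi/q}$. Define the set of *moves*
$$\mathcal V=\{v\in\mathbb Z^k:|v|\le2q\}.$$
Its size is at most $\sum_{v\in\mathbb Z^k}e^{k-|v|^2/4}\le(e(1+2\sqrt\pi))^k\le13^k$.

A *state* $x\in\Omega=\mathbb Z_{2q}^{\mathcal V}$ holds one cyclic counter for each move. Let $e_v$ be the state that increments counter $v$, and let $\mu$ be uniform on $\Omega$. Define
$$z(x)=\sum_{v\in\mathcal V}x_vv\in\mathbb Z_{2q}^k,\qquad g(x)=\big(\omega^{z(x)_1},\dots,\omega^{z(x)_k}\big)\in\mathbb C^k.$$
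The map $z$ is a surjective homomorphism, since $\mathcal V$ contains the standard basis. Under $\mu$, the coordinates of $g$ are therefore orthonormal with mean zero. Also $|g|^2=k$ everywhere.

One move changes $g$ by at most $2\pi$. Even so, a real-valued function with bounded increments captures only a constant amount of the variance of $g$.

**Lemma 3.** *Every $\phi:\Omega\to\mathbb R$ satisfies*
$$|\mathbb E_\mu[\phi g]|^2\le50\,\mathbb E_\mu\max_{v\in\mathcal V}\big(\phi(x+e_v)-\phi(x)\big)^2.$$

*Proof.* Let $\psi(z)=\mathbb E_\mu[\phi\mid z(x)=z]$ and $D(z)=\max_v|\psi(z+v)-\psi(z)|$. Translation by $e_v$ maps the fiber over $z$ bijectively to the fiber over $z+v$. By Jensen's inequality, $\mathbb ED^2$ is at most the expectation on the right side. By Bessel's inequality, the left side is at most $\operatorname{Var}\psi$. It remains to show that $\operatorname{Var}\psi\le50\,\mathbb ED^2$.

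Let $\gamma$ be standard Gaussian measure on $\mathbb R^k$, and let $\Phi$ be the normal distribution function. The map $\zeta(a)=(\lfloor2q\Phi(a_l)\rfloor)_{l\le k}$ sends $\gamma$ to the uniform law on $\mathbb Z_{2q}^k$. We have $|\zeta(a)_l-\zeta(a')_l|\le q|a_l-a_l'|+1$. Hence $|a-a'|\le1$ implies $\zeta(a')-\zeta(a)\in\mathcal V$.

Subtract a median from $\psi$, and put $u=(\psi\circ\zeta)_+$ and $\bar D=D\circ\zeta$. For $s>0$, every point with $u-\bar D>s$ is at distance at least one from $\{u\le s\}$. Gaussian isoperimetry (Borell, 1975) states that the open unit neighborhood of a set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma(A))+1)$. Thus
$$\gamma(u-\bar D>s)\le\Phi\big(\Phi^{-1}(\gamma(u>s))-1\big)\le e^{-1/2}\gamma(u>s).$$
The last step uses $\gamma(u>s)\le1/2$ and $\Phi(-y-1)\le e^{-1/2}\Phi(-y)$ for $y\ge0$.

Integrating against $2s\,ds$ gives $\|(u-\bar D)_+\|_2\le e^{-1/4}\|u\|_2$. Therefore $\|u\|_2\le\|\bar D\|_2/(1-e^{-1/4})\le5\|\bar D\|_2$. The negative part obeys the same bound, and adding the squares finishes the proof. ∎

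The next lemma stores a state in a short *block* of records. The resulting query has low sensitivity on all blocks, including those that encode no state. The proof is in Appendix A.

**Lemma 4.** *There are integers $R=\Theta(k^{5/3})$ and $B=100R^2/k\ge R$, a set $\mathbb X$ of strings of at most $26^k$ bits, and maps $W:\Omega\to\mathbb X^B$ and $F:\mathbb X^B\to\mathbb C^k$ such that:*

1. *$W(x)$ and $W(x+e_v)$ differ in $R$ records, for all $x$ and $v$;*
2. *$F$ has sensitivity one on all of $\mathbb X^B$;*
3. *$F(W(x))=\frac R{101}\,g(x)$ for all $x$.*

### 3.2 What an Interaction Learns

Lemma 3 concerns the uniform prior, but an adaptive analyst can tailor each step to the current posterior. We can control the difference because a block has only polynomially many records, although it stores exponentially many counters.

**Lemma 5.** *Suppose $kB^4V\le R^2$ and $13^k\delta\le V$. Draw $X\sim\mu$ and run an interaction with budget $(V,\delta)$ on $W(X)$. Then, for an absolute constant $C_1\ge1$,*
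$$\mathbb E\big|\mathbb E[g(X)\mid Y]\big|^2\le C_1R^2V.$$

*Proof.* Let $\nu_t$ be the posterior of $X$ given $Y_{\le t}$, and let $M_t=\mathbb E_{\nu_t}g$. This is a bounded martingale with $M_0=0$, so the left side equals $\sum_t\mathbb E|M_t-M_{t-1}|^2$. The hypotheses imply $B^2V\le1$. Hence (3) applies to every step and every pair of blocks.

*One step.* Fix a history before step $t$, and write $\nu=\nu_{t-1}$. Let $p_x$ be the density of $Y_t$ on input $W(x)$, and put $\bar p=\sum_x\nu(x)p_x$. In this part of the proof, $\mathbb E$ denotes expectation over an output drawn from $\bar p$.

For every $x\in\Omega$, put $h(x)=p_x/\bar p$, evaluated at that output. The new posterior is $\nu h$. Let $\tilde h$ be $h$ clipped to $[e^{-B\epsilon_t},e^{B\epsilon_t}]$, and let $\phi=\tilde h-1$. Then $|\phi|\le2B\epsilon_t$, and
$$M_t-M_{t-1}=\underbrace{\mathbb E_\mu[\phi g]}_{T_1}+\underbrace{(\mathbb E_\nu-\mathbb E_\mu)[\phi g]}_{T_2}+\underbrace{\mathbb E_\nu[(h-\tilde h)g]}_{T_3}.$$

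To bound $T_1$, write $x'=x+e_v$ and define
$$\beta_{x,v}=\big(h(x)-e^{R\epsilon_t}h(x')\big)_++\big(h(x')-e^{R\epsilon_t}h(x)\big)_+.$$
By (3) and Lemma 4, $\mathbb E\beta_{x,v}\le6R\delta_t$. We claim that
$$|\phi(x)-\phi(x')|\le6R\epsilon_t+\min\{\beta_{x,v},3\}.$$
The left side is always at most $e-1/e<3$. It vanishes if both values of $h$ are at least $e$. Otherwise it is at most $|h(x)-h(x')|\le e(e^{R\epsilon_t}-1)+\beta_{x,v}$, which proves the claim.

Squaring gives $\max_v(\phi(x)-\phi(x+e_v))^2\le72R^2\epsilon_t^2+6\sum_v\beta_{x,v}$. Applying Lemma 3 separately for each output, we obtain
$$\mathbb E|T_1|^2\le50\big(72R^2\epsilon_t^2+36\cdot13^kR\delta_t\big).$$

For the second term, $|T_2|^2\le4kB^2\epsilon_t^2\|\nu-\mu\|_1^2$.

For the third, (3) and convexity bound both $\int(p_x-e^{B\epsilon_t}\bar p)_+$ and $\int(\bar p-e^{B\epsilon_t}p_x)_+$ by $3B\delta_t$. Thus $\xi=\mathbb E_\nu|h-\tilde h|$ has mean at most $6B\delta_t$. Also $\xi\le\mathbb E_\nu|h-1|\le2$. Hence
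$$\mathbb E|T_3|^2\le k\,\mathbb E\xi^2\le12kB\delta_t=1200R^2\delta_t.$$

*All steps.* We now sum over $t$ and average over histories. Since the budget holds along every history,
$$\sum_t\mathbb E|M_t-M_{t-1}|^2\le C\Big(R^2V+kB^2V\,\mathbb E\sup_t\|\nu_t-\mu\|_1^2+13^kR^2\delta\Big).\tag{4}$$

Let $P_x^t$ be the law of $Y_{\le t}$ on $W(x)$, and let $\bar P^t=\mathbb E_\mu P_x^t$. If we declare any two blocks to be neighbors, the interaction has budget $(B^2V,3B\delta)$ by (3). Convexity and (2) then give
$$\mathbb EH^2(\nu_t,\mu)=\mathbb E_\mu H^2(P_x^t,\bar P^t)\le\max_{x,x'}H^2(P_x^t,P_{x'}^t)\le\frac{B^2V}2+6B\delta\le7B^2V.$$
The equality holds because both sides are the squared Hellinger distance between the law of $(X,Y_{\le t})$ and the product of its marginals.

The process $\|\nu_t-\mu\|_1$ is a nonnegative submartingale. Doob's $L^2$ inequality therefore gives $\mathbb E\sup_t\|\nu_t-\mu\|_1^2\le112B^2V$. By the hypotheses, all three terms in (4) are $O(R^2V)$. ∎

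**Proof of Theorem 1.** We begin with the upper bound. Adding noise with density proportional to $e^{-\sqrt V|y|}$ is $(\sqrt V,0)$-DP and has mean squared error $d(d+1)/V$ (Hardt and Talwar, 2010). For $\delta>0$, adding Gaussian noise of variance $2\log(1.25/\delta)/V$ per coordinate is $(\sqrt V,\delta)$-DP (Dwork and Roth, 2014, Theorem A.1). The better of the two has mean squared error at most $3dK/V$.

*The query.* Let $k$ be the largest perfect square not exceeding $\min\{d/2,\log(1/\delta)/6\}$. Then $K/24\le k\le K$ and $13^k\delta\le\sqrt\delta\le V$. Since $kB^4/R^2=\Theta(k^7)$, Lemma 5 applies when $c$ is small enough. Set
$$J=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad N=\Big\lfloor\frac k{1600C_1R^2V}\Big\rfloor.$$
Both are positive for small enough $c$, and $JNB\le d/(32kV)\le n$.

Divide the first $JNB$ records into blocks $w_{j,l}$, for $j\le J$ and $l\le N$. Define
$$f(w)=\Big(\sum_{l\le N}F(w_{j,l})\Big)_{j\le J}\in\mathbb R^{2kJ},$$
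padded with zeros to dimension $d$. Each record lies in at most one block, so $f$ has sensitivity one. Draw independent states $X_{j,l}\sim\mu$, set $w_{j,l}=W(X_{j,l})$, and fix the remaining records arbitrarily. Then
$$\sigma^2:=\mathbb E|f|^2=(R/101)^2JNk=\Omega(dK/V).$$

*The posterior mean is small.* Conditioned on all other blocks, the interaction has budget $(V,\delta)$ as a function of block $(j,l)$. By Lemma 5 and Jensen's inequality, $\mathbb E|\mathbb E[g(X_{j,l})\mid Y]|^2\le C_1R^2V$. The triangle inequality in $L^2$, applied to each sum over $l$, gives
$$\mathbb E\big|\mathbb E[f\mid Y]\big|^2\le(R/101)^2JN^2C_1R^2V\le\sigma^2/1600.\tag{5}$$

*The error is large.* The vector $f$ is a sum of independent centered vectors of constant norm. Expanding the fourth power gives $\mathbb E|f|^4\le3\sigma^4$, so $\mathbb E|f|\ge\sigma/\sqrt3$ by Hölder's inequality.

Let $U=\hat f/|\hat f|$, taking a fixed unit vector if $\hat f=0$. Let $E$ be the event $|\hat f-f|>\sigma/40$. Outside $E$ we use $\langle U,f\rangle\ge|f|-2|\hat f-f|$, and on $E$ we use $\langle U,f\rangle\ge-|f|$. Since $U$ is a function of $Y$, (5) and Cauchy–Schwarz give
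$$\frac\sigma{40}\ge\mathbb E\langle U,f\rangle\ge\frac\sigma{\sqrt3}-\frac\sigma{20}-2\sigma\sqrt{\mathbb P(E)}.$$
As $1/\sqrt3-3/40>1/2$, we conclude that $\mathbb P(E)\ge1/16$. ∎

## 4 Constant Budgets and Sum Queries

We now examine two features of Theorem 1: the small budget and the nonlinear query.

Suppose the steps see only the value of a query and rely only on its sensitivity. The dataset is then effectively a point of $\mathbb R^d$, with neighbors at distance at most one. Filters are valid for every neighboring relation, including this one. Here the gap persists at constant budgets.

**Theorem 2.** *Let datasets be points $w\in\mathbb R^d$, with $w,w'$ neighbors if $|w-w'|\le1$. For every $0<V\le1$ and every estimator $\hat w$ with budget $(V,0)$, some dataset $w$ satisfies*
$$\mathbb P\big(|\hat w-w|>cd/\sqrt V\big)\ge1/4.$$

The proof is in Appendix C.

Under the usual neighboring relation, no sum over records exhibits a gap. This follows from the standard random-sign estimator, which underlies the little Grothendieck inequality and the locally private mean estimator of Duchi et al. (2018).

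**Proposition 1.** *If $f(w)=\sum_{i\le n}a(w_i)\in\mathbb R^d$ has sensitivity one, some estimator with budget $(V,0)$ has mean squared error at most $13d/V$.*

*Proof.* After a translation, $|a|\le1$. For $t\le T$, draw $G_t\sim N(0,I)$ and release
$$Y_t=\sum_i|a(w_i)|\operatorname{sign}\langle G_t,a(w_i)\rangle+\mathrm{Lap}\big(2\sqrt{T/V}\big).$$
Each step is $(\sqrt{V/T},0)$-DP. The estimator $\sqrt{\pi/2}\,T^{-1}\sum_tY_tG_t$ is unbiased, with mean squared error at most $\frac{\pi d}2(n^2/T+8/V)$. Take $T$ large. ∎

## 5 Future Directions

Theorem 1 is tight within its range, but we do not claim that the range $V\lesssim K^{-7}$ or the exponent $7/8$ is optimal. In particular, our argument gives no growing gap at constant $V$ under the usual neighboring relation, because the posterior of a block can then move far from its prior. Our hard distribution also has long records that are correlated within each block. It would be interesting to find a comparable separation with short records, or for a statistical task with independent ones.

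## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
- E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.
- L. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.
- S. Bobkov, C. Houdré and P. Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. *Combinatorica*, 2000.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
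- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.
- A. Louis, P. Raghavendra and S. Vempala. The complexity of approximating vertex expansion. *FOCS*, 2013.
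- N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat and M. Lécuyer. Privacy filters are captured by residues: a characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.
- R. Rogers, A. Roth, J. Ullman and S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. *NeurIPS*, 2016.
- T. Steinke. Open problem: selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.
- L. Tran, A. Koskela, O. Räisä and A. Honkela. $f$-differential privacy filters: validity and approximate solutions. arXiv:2602.06756, 2026.
- J. Whitehouse, A. Ramdas, R. Rogers and Z. S. Wu. Fully adaptive composition in differential privacy. *ICML*, 2023. arXiv:2203.05481.

## A Proof of Lemma 4

We write a state as a string of bits and store each bit in $R$ records. The main task is to decode the bits so that one record has little influence, although each record holds many of them.

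**From counters to bits.** Let $\mathcal U=\mathcal V\times\{0,\dots,q-1\}$, so $|\mathcal U|\le26^k$. Put $b_{v,j}(x)=1$ if $(j-x_v)\bmod2q$ lies in $\{0,\dots,q-1\}$, and $b_{v,j}(x)=-1$ otherwise. Incrementing one counter flips exactly one bit.

For $b\in[-1,1]^{\mathcal U}$, define
$$\tau_v(b)=\frac{1-\omega}2\sum_{j=0}^{q-1}b_{v,j}\,\omega^j.$$
When the formula for $b_{v,j}(x)$ is extended to all integers $j$, the summand $b_{v,j}(x)\omega^j$ has period $q$. Summing over $x_v\le j<x_v+q$ instead shows that $\tau_v(b(x))=\omega^{x_v}$.

For an integer $a$, let $\chi_a(\tau)=\min\{1,|\tau|\}(\tau/|\tau|)^a$, with $\chi_a(0)=0$. Define $G:[-1,1]^{\mathcal U}\to\mathbb C^k$ by
$$G(b)_l=\prod_{v\in\mathcal V}\chi_{v_l}(\tau_v(b)).$$
Then $G(b(x))=g(x)$ and $|G|\le q$.

The map $\tau\mapsto(\chi_{v_l}(\tau))_{l\le k}$ has radial derivative of norm at most $q$ and tangential derivative of norm at most $|v|\le2q$. It is therefore $3q$-Lipschitz. Every factor has modulus at most one, and $|1-\omega|\le\pi/q$. Changing one $v$ at a time gives
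$$|G(b)-G(b')|\le5\|b-b'\|_1.\tag{6}$$

**From bits to records.** Set
$$m=40q,\qquad r=\lceil200m^{4/3}\rceil,\qquad R=kr,\qquad B=100rR.$$
The fraction of words in $[100r]^R$ that agree with a given word in at least $k$ places is at most $\binom Rk(100r)^{-k}\le(e/100)^k<26^{-k}$. We can thus choose greedily one word for each $u\in\mathcal U$, with all pairwise agreements below $k$. The graphs of these words are sets $S_u\subset[R]\times[100r]\cong[B]$ satisfying
$$|S_u|=R,\qquad|S_u\cap S_{u'}|\le k\quad(u\ne u').$$

Let $\mathbb X=\{\pm1\}^{\mathcal U}$. Record $i$ of $W(x)$ has $u$th bit $b_u(x)$ if $i\in S_u$, and $1$ otherwise. This proves property 1. We call the blocks $W(x)$ *codewords*.

**The decoder.** For $A\subset\mathcal U$ and $w\in\mathbb X^B$, define
$$S_u^A=S_u\setminus\bigcup_{u'\in A\setminus\{u\}}S_{u'},\qquad\sigma_u^A(w)=\frac1R\sum_{i\in S_u^A}w_i(u).$$
This is the vote on bit $u$ after discarding the records shared with other bits of $A$. The sets $S_u^A$ with $u\in A$ are disjoint.

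Let $a_j=1-j/5$, and let $[s]_a$ denote coordinatewise clipping to $[-a,a]$. For $j=1,2,3$, draw independent thresholds $\theta_j$ uniformly from $[a_j-0.1,a_j]$. Starting from $s^0=\sigma^\emptyset(w)$, put
$$A_j=\{u:|s_u^{j-1}|<\theta_j\},\qquad s^j=\sigma^{A_j}(w).$$
Finally, define
$$\operatorname{Dec}(w)=5\,\mathbb E_\theta[s^3]_{1/5}\in[-1,1]^{\mathcal U}.$$
On a codeword every $A_j$ is empty, so $\operatorname{Dec}(W(x))=b(x)$.

**Lemma 6.** *If $w$ is within Hamming distance $qR$ of a codeword and $w'$ is a neighbor of $w$, then $\|\operatorname{Dec}(w)-\operatorname{Dec}(w')\|_1\le20/R$.*

*Proof.* Let $A^*=\{u:|\sigma_u^\emptyset(w)|<0.9\}$. For each $u\in A^*$, the block $w$ differs from the codeword at more than $R/20$ positions of $S_u$. If $A^*$ had $m$ elements, the number of differing positions would exceed
$$\frac{mR}{20}-\frac{m^2k}2=\Big(2-\frac{20m}r\Big)qR\ge qR.$$
Hence $|A^*|<m$.

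Run the decoder on $w$ and $w'$ with the same thresholds, and mark the second run with primes. For any $A\subset A^*$ and any $u$, both $\sigma_u^A(w)$ and $\sigma_u^A(w')$ are within $m/r+2/R\le0.01$ of $\sigma_u^\emptyset(w)$. By induction, every $A_j$ and $A_j'$ is contained in $A^*$. For each $u$, all the votes in both runs are therefore within $0.02$ of one another.

For $0\le j\le3$, put
$$\Delta_j=\mathbb E_\theta\big\|[s^j]_{a_{j+1}}-[s'^j]_{a_{j+1}}\big\|_1.$$
Only bits of $A^*$ contribute to $\Delta_0$, so $\Delta_0\le2m/R$.

Let $j\ge1$. A bit lies in $A_j\triangle A_j'$ only if $\theta_j$ falls between the absolute values of its two votes from round $j-1$. Those votes are independent of $\theta_j$, so
$$\mathbb E_\theta|A_j\triangle A_j'|\le10\Delta_{j-1}.$$

A bit contributes to $\Delta_j$ only if one of its two votes from round $j$ has absolute value below $a_{j+1}$. Such a bit belongs to $A_j$, because $a_{j+1}+0.02<\theta_j$. We compare the votes of the bits in $A_j$ in two stages.

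- Replacing $w$ by $w'$ with $A_j$ fixed changes at most one of these votes, by disjointness. The change is at most $2/R$.
- Replacing $A_j$ by $A_j'$ then changes each of these votes by at most $k|A_j\triangle A_j'|/R$. There are at most $m$ of them.

Consequently,
$$\Delta_j\le\frac2R+\lambda\Delta_{j-1},\qquad\lambda=\frac{10m}r\le\frac1{20m^{1/3}}.$$
Iterating gives $\Delta_3\le\frac2R(1+\lambda+\lambda^2+m\lambda^3)\le4/R$. The difference between the decodings is at most $5\Delta_3$. ∎

**The query.** Let $\ell(w)$ be the Hamming distance from $w$ to the nearest codeword, and define
$$F(w)=\frac R{101}\Big(1-\frac{\ell(w)}{qR}\Big)_+G(\operatorname{Dec}(w)).$$
Property 3 is immediate. For property 2, take neighbors $w,w'$. If both have $\ell\ge qR$, then $F$ vanishes on both. Otherwise Lemma 6 applies. Together with (6) and $|G|\le q$, it gives
$$|F(w)-F(w')|\le\frac R{101}\Big(\frac{100}R+\frac q{qR}\Big)=1.\qquad∎$$

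## B Proof of Lemma 2

Take an admitted sequence, and put $V=\sum_t\epsilon_t^2>0$. A step may be more private than it declares. We may therefore scale the $\epsilon_t$ down to $V=1$ whenever $V>1$. Since $3.75\epsilon<1$, it suffices to prove $\sqrt V\le3.75\epsilon$ when $V\le1$.

Apply independent $\epsilon_t$-randomized responses to one bit in $\{\pm1\}$, obtaining outputs $Y_t\in\{\pm1\}$. Put $a_t=\epsilon_t/\sqrt V$ and $S=\sum_ta_tY_t$. On input $+1$,
$$\mathbb Ee^{iS}=\prod_t\big(\cos a_t+i\tanh(\epsilon_t/2)\sin a_t\big).$$
The modulus of this product is at least $\prod_t(1-a_t^2/2)\ge1/2$. Its argument is $\sum_t\arctan u_t$, where $u_t=\tanh(\epsilon_t/2)\tan a_t$.

Since $\epsilon_t,a_t\le1$, we have $0.46\,\epsilon_ta_t\le u_t\le0.78\,\epsilon_ta_t$. Using $\pi u/4\le\arctan u\le u$ on $[0,1]$, the argument lies in $[0.36\sqrt V,0.78\sqrt V]$. As $\sin y\ge0.9y$ on $[0,0.78]$, it follows that $\mathbb E\sin S\ge0.16\sqrt V$.

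On input $-1$ this expectation changes sign. The two output laws are thus at total variation distance at least $0.16\sqrt V$. But $(\epsilon,\delta)$-DP bounds that distance by $\tanh(\epsilon/2)+\delta\le0.6\epsilon$. ∎

## C Proof of Theorem 2

We replace each step by one whose log-likelihood is Lipschitz in the dataset, and then bound the information in the modified transcript.

Put $c_0=e^{-12}$. Choose a lattice $\Lambda\subset\mathbb R^d$ and a measurable rounding map $w\mapsto\bar w\in\Lambda$ with $|w-\bar w|\le c_0/2$.

**Smoothing.** Fix a history before step $t$. For $a\in\Lambda$, let $p_a$ be the output density on input $a$, relative to the output law on input $0$. By group privacy, $p_a\le e^{\epsilon_t(|a-a'|+1)}p_{a'}$ almost everywhere, simultaneously for all $a,a'\in\Lambda$. Define
$$u_w=\inf_{a\in\Lambda}e^{\epsilon_t|w-a|}p_a,\qquad\tilde p_w=\frac{u_w}{\int u_w}.$$
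Then $\log\tilde p_w$ is $2\epsilon_t$-Lipschitz in $w$, and $e^{-3\epsilon_t/2}p_{\bar w}\le u_w\le e^{\epsilon_t/2}p_{\bar w}$.

Thus $\log(p_{\bar w}/\tilde p_w)$ takes values in an interval of length $2\epsilon_t$. Hoeffding's lemma gives $\mathrm{KL}(p_{\bar w}\|\tilde p_w)\le\epsilon_t^2/2$.

Let $\tilde Y$ be the transcript generated by the densities $\tilde p_w$. By the chain rule and Pinsker's inequality, its law is within total variation $\sqrt V/2\le1/2$ of the law of $Y$ on input $\bar w$.

**Information.** By the theorems of Rademacher and Fubini, for almost every $w$ the scores $\nabla_w\log\tilde p_w(\tilde Y_t)$ exist almost surely. They have norm at most $2\epsilon_t$, and they have conditional mean zero by dominated convergence. The score of any finite prefix of $\tilde Y$ therefore has second moment at most $4V$.

Draw $w$ from $\gamma=N(0,s^2I)$, where $s^2=d/V$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that
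$$\mathrm{KL}(\nu\|\gamma)\le\frac{s^2}2\,\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\gamma}\Big|^2.$$
Apply it to the posterior after a finite prefix, average, and let the prefix grow. This gives $I(w;\tilde Y)\le2s^2V=2d$.

**Estimation.** A ball of radius $\varrho$ in $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}\varrho^d$. Every ball of radius $c_0s\sqrt d=c_0d/\sqrt V$ therefore has $\gamma$-measure at most $(c_0\sqrt e)^d=e^{-11.5d}$. By Fano's inequality,
$$\mathbb P\big(|\hat w(\tilde Y)-w|\le c_0d/\sqrt V\big)\le\frac{2d+\log2}{11.5d}\le\frac14.$$
For the original interaction on input $\bar w$, the corresponding probability is at most $3/4$. Since $|w-\bar w|\le c_0d/(2\sqrt V)$, we have $|\hat w(Y)-\bar w|>c_0d/(2\sqrt V)$ with probability at least $1/4$. Some fixed dataset $\bar w$ therefore satisfies the same bound. ∎
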